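# The Cost of Optimal Probabilistic Integration in $d$ Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence rates for Bayesian Quadrature (BQ) are well understood, but they do not say how many function evaluations an optimal design needs in $d$ dimensions. A classical lower bound is $2^{-d}$ times the number needed to approximate the integrand. Known constructions exceed this bound by an exponential factor, and for rules with non-negative weights an exponential excess is unavoidable. In this paper we show that optimal BQ attains the lower bound up to a factor polynomial in $d$. The factor is $O(d^2)$ for Matérn priors of sufficiently high order, with any continuous target density on the cube, and $O(d)$ for analytic Korobov spaces. The same construction gives, for any product density with finite moments, a cubature rule of degree $2m$ whose size is within a factor $1+4m^2/(d+1)$ of the classical lower bound. All three results come from deforming Jacobi matrices so that most weights of a tensor-product Gauss rule vanish to high order.

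## 1 Introduction

The aim of this paper is to determine, with explicit dependence on dimension, the number of states that a probabilistic integrator needs to reach a prescribed posterior variance.

**Context** BQ (O'Hagan, 1991) places a Gaussian process prior on an integrand and reports the posterior law of its integral. Briol et al. (2015) obtained convergence rates for BQ by two arguments. *Bayesian re-weighting* compares BQ with an existing rule on the same states, such as a Quasi Monte Carlo (QMC) rule. The *regression bound* compares integration with approximation of the whole integrand. Subsequent theory is surveyed by Mahsereci and Karvonen (2026).

In their Remark 2, Briol et al. caution that optimal rates hide constants depending on $d$, and they raise the possibility that non-uniform weights could help. Neither argument can measure how much is to be gained. The first inherits the constant of the rule being re-weighted, and the second inherits the constant of a harder problem.

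**Novel Contributions** Let $n(\varepsilon)$ be the number of states that optimal BQ needs for posterior standard deviation $\varepsilon$. For a uniform target, let $D(\varepsilon)$ be the number of eigenvalues of the prior covariance above $\varepsilon^2$. This is the least number of linear measurements with which the integrand can be approximated to accuracy $\varepsilon$. For Sobolev and Korobov spaces of the kind studied by Briol et al. we prove that, for small $\varepsilon$,

$$c\,2^{-d}D(\varepsilon)\;\le\; n(\varepsilon)\;\le\; C\,d^2\,2^{-d}D(\varepsilon),$$

where $c,C>0$ are absolute constants. The lower bound comes from a classical argument. The upper bound is new, and closes an exponential gap. Specifically:

- For Matérn priors of Sobolev order $\alpha\ge 6d^4$ the display holds, and it extends to every continuous target density. If only $\alpha/d\to\infty$, it holds with $e^{o(d)}$ in place of $d^2$ (Theorem 1).
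- In the analytic Korobov space, Briol et al. (2015, Prop. 7) give an error of roughly $h^{\gamma(d!\,n)^{1/d}}$ with $\gamma=1/4$. We show that the optimal $\gamma$ is $1/2-O(d^{-1}\log d)$ (Theorem 2).
- For product measures, the lower bounds of Stroud and Möller on the size of a cubature rule are asymptotically sharp as $d\to\infty$, in every fixed degree (Theorem 3).

**Outline** Sec. 2 fixes notation and reviews existing bounds. Sec. 3 gives the construction and states the results. Sec. 4 discusses negative weights and stability, and Sec. 5 lists open problems. Longer proofs are in Appendix A.

## 2 Background

### 2.1 Set-up and Notation

Let $\Pi$ be a probability measure on $\mathcal X$ and let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$. A quadrature rule $\hat\Pi=\sum_{i=1}^n w_i\delta_{\boldsymbol x_i}$ has states $\boldsymbol x_i\in\mathcal X$ and real weights. Its worst-case error over the unit ball of $\mathcal H$ is written $\|\hat\Pi-\Pi\|_{\rm op}$. For given states the BQ weights minimise this error, and the squared minimum is the posterior variance (Briol et al., 2015, Sec. 2.2.1). The performance of optimal BQ is therefore described by

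$$V_n:=\inf\|\hat\Pi-\Pi\|_{\rm op}^2,\qquad n(\varepsilon):=\min\{n:V_n\le\varepsilon^2\},$$

where the infimum is over rules with at most $n$ states. Restricting to non-negative weights defines $V_n^+$ and $n^+(\varepsilon)$.

We write $\mathfrak F\nu(\boldsymbol\xi)=\int e^{-2\pi i\boldsymbol\xi\cdot\boldsymbol x}\,\mathrm d\nu(\boldsymbol x)$, both on $\mathbb R^d$ and on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The volume of the unit $\ell_q$ ball of $\mathbb R^d$ is $v_q$, so that $v_1=2^d/d!$ and $v_2\le(2\pi e/d)^{d/2}$. Limits in $n$ or $\varepsilon$ are taken with $d$ and the kernel fixed.

### 2.2 Existing Bounds

#### 2.2.1 Lower Bounds

If a function $u$ vanishes at every state then so does $|u|^2$, whose integral is positive. Hence a rule of polynomial degree $2m$ needs at least $\binom{m+d}{d}$ states (Stroud, 1971). For centrally symmetric measures and degree $2m+1$, Möller (1979) gives a bound asymptotic to $2d^m/m!$ as $d\to\infty$. Squaring doubles frequencies, and this is the source of the factor $2^{-d}$.

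For non-negative weights there are stronger bounds of sphere-packing type (Yudin, 1997; Cohn and Elkies, 2003; Huang, 2026).

#### 2.2.2 Upper Bounds

General upper bounds in terms of eigenvalues work at the scale $D(\varepsilon)$ (Dolbeault et al., 2023; Neumayer et al., 2026). For lattice rules the question becomes one of lattice packing (Sobolev and Vaskevich, 1997; Dick et al., 2011). A packing of density $\Delta$ yields about $2^{-d}D(\varepsilon)/\Delta$ states. The lattice sphere packings of Klartag (2025) have $\Delta\ge c\,d^22^{-d}$, which improves on $D(\varepsilon)$ by a polynomial factor.

Some signed rules are known to come close to the polynomial lower bounds. Grundmann and Möller (1978) found such rules on the simplex. Flavi et al. (2024) proved related optimal border rank bounds for twisted powers of polynomials over algebraically closed fields. For symmetric product measures and degree $2m+1$, sparse grids use about $2^md^m/m!$ states (Novak and Ritter, 1999). Hinrichs and Novak (2007) reached Möller's bound asymptotically in degrees 5 and 7. These results concern polynomial exactness and do not give the constants for a fixed prior as $\varepsilon\to0$.

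## 3 Methods

### 3.1 Deformed Gauss Rules

Let $J$ be a real symmetric matrix indexed by $0,\dots,\ell$. Its *spectral measure* is the probability measure $g\mapsto\langle e_0,g(J)e_0\rangle$. If $J$ is the truncated Jacobi matrix of a measure on $\mathbb R$, its spectral measure is the Gauss rule, which is exact to degree $2\ell+1$ (Golub and Welsch, 1969).

We join $J=J(1)$ to a diagonal matrix $J(0)$ along a polynomial path $J(s)$, in each coordinate. Let $\Pi_s$ be the product of the $d$ spectral measures. For a polynomial $f$, the map $s\mapsto\Pi_s[f]$ is a polynomial, so its value at $s=1$ is determined by its derivatives at $s=0$. Near $s=0$ most weights of $\Pi_s$ vanish to such high order that they do not affect these derivatives. The corresponding states can be discarded.

Extracting Taylor coefficients from a degenerating decomposition is a standard device in the theory of border rank (Bini, 1980). What is needed here is a family in which the degree in $s$ and the order of vanishing are in exact balance. Write

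$$\mathcal T_K[g]:=\sum_{l=0}^K g^{(l)}(0)/l!,$$

so that $\mathcal T_K[g]=g(1)$ for polynomials $g$ of degree at most $K$.

### 3.2 Proof Techniques

**Lemma 1** (Deformation). *Let $q\in\{1,2\}$. Let $J_1(s),\dots,J_d(s)$ be real symmetric tridiagonal matrices, indexed by $0,\dots,\ell$, with entries polynomial in $s$. Suppose that each $(j-1,j)$ entry is divisible by $s^{j^q-(j-1)^q}$, and that each diagonal matrix $J_i(0)$ has distinct diagonal entries. For $K\in\mathbb N$ and $\boldsymbol j\in\{0,\dots,\ell\}^d$ put $\rho_{\boldsymbol j}=K-2\|\boldsymbol j\|_q^q$.*

*Then there are real analytic curves $\boldsymbol u_{\boldsymbol j}(s)$ in $\mathbb R^d$, with $\boldsymbol u_{\boldsymbol j}(0)=(J_i(0)_{j_ij_i})_{i=1}^d$, and real numbers $a_{\boldsymbol j,l}$ such that*

$$\mathcal T_K\big[s\mapsto\Pi_s[f]\big]=\sum_{\boldsymbol j:\,\rho_{\boldsymbol j}\ge0}\ \sum_{l=0}^{\rho_{\boldsymbol j}}a_{\boldsymbol j,l}\,(f\circ\boldsymbol u_{\boldsymbol j})^{(l)}(0)\tag{1}$$

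*for every $f$ that is smooth near the points $\boldsymbol u_{\boldsymbol j}(0)$.*

*Proof.* Consider one matrix $J(s)$, with off-diagonal entries $b_j(s)$. The eigenvalues of $J(0)$ are simple. Hence for small real $s$ there are real analytic eigenvalues $u_j(s)$ and unit eigenvectors $y^j(s)$ with $y^j(0)=e_j$. The spectral measure gives $u_j(s)$ the weight $w_j(s)=y^j_0(s)^2$.

Let $J^{[j]}$ be the leading $j\times j$ block. Cramer's rule, applied to the first $j$ rows of the eigenvector equation, gives

$$y^j_0(s)=\frac{b_1(s)\cdots b_j(s)}{\det\big(u_j(s)I-J^{[j]}(s)\big)}\;y^j_j(s).$$

The denominator is non-zero at $s=0$, so $w_j(s)=O(s^{2j^q})$.

Taking products over the coordinates, $\Pi_s[f]=\sum_{\boldsymbol j}w_{\boldsymbol j}(s)f(\boldsymbol u_{\boldsymbol j}(s))$ with $w_{\boldsymbol j}(s)=O(s^{K-\rho_{\boldsymbol j}})$. Eqn. 1 follows from the Leibniz rule. □

The next lemma is the main step. It gives periodic rules whose Fourier coefficients vanish, in the limit, on a ball containing almost $2^d$ times as many frequencies as there are states. Put $C_1(A)=2A+3$ and $C_2(A)=(2A+1)^2$.

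**Lemma 2** (Periodic rules). *Let $q\in\{1,2\}$ and $A\in\mathbb N$, and set*

$$R=Ad^{1/q},\qquad K=2R^q,\qquad M=C_q(A)\,e^{d/A}\,2^{-d}v_qR^d.$$

*There are real numbers $(c_{\boldsymbol\xi})_{\boldsymbol\xi\in\mathbb Z^d}$ with the following properties.*

*(i) $c_{\boldsymbol 0}=1$, and $c_{\boldsymbol\xi}=0$ for $0<\|\boldsymbol\xi\|_q\le R$.*

*(ii) $|c_{\boldsymbol\xi}|\le\big(e^2\|\boldsymbol\xi\|_q^q/R^q\big)^K$ for $\|\boldsymbol\xi\|_q>R$.*

*(iii) For every $\delta>0$ there is a real signed measure $\nu$ on $\mathbb T^d$, with total mass one and at most $M$ atoms, such that $|\mathfrak F\nu(\boldsymbol\xi)-c_{\boldsymbol\xi}|\le\delta(1+\|\boldsymbol\xi\|_2)^{K+1}$ for all $\boldsymbol\xi\in\mathbb Z^d$.*

*Proof.* Fix an integer $\ell\ge R$. Let $J(s)$ have zero diagonal and $(j-1,j)$ entry $b_js^{j^q-(j-1)^q}$, where $b_1=2^{-1/2}$ and $b_j=1/2$ for $j\ge2$. Then $J(1)$ is the truncated Jacobi matrix of the arcsine law on $[-1,1]$. For $s\in[-1,1]$, entrywise domination gives $\|J(s)\|\le\|J(1)\|\le1$. Define

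$$F_{\boldsymbol\xi}(s)=\prod_{i=1}^d\big\langle e_0,\exp\big(-2\mathrm i\,\xi_i\arcsin J(s)\big)e_0\big\rangle,\qquad c_{\boldsymbol\xi}=\mathcal T_K[F_{\boldsymbol\xi}].\tag{2}$$

Clearly $|F_{\boldsymbol\xi}|\le1$ on $[-1,1]$.

*Degree.* The diagonal is zero, so the spectral measure is symmetric. The exponential in Eqn. 2 may therefore be replaced by $\cos(2\xi_i\arcsin u)$, which is an even polynomial in $u$ of degree $2|\xi_i|$.

The moment $\langle e_0,J(s)^{2m}e_0\rangle$ is a sum over closed walks of length $2m$ from $0$. For $l\le m$, the $l$th step from either end of such a walk uses an edge $(j-1,j)$ with $j\le l$. Since $j^q-(j-1)^q$ is non-decreasing, the moment has degree at most $2m^q$ in $s$. Thus $F_{\boldsymbol\xi}$ is a real polynomial of degree at most $N=2\|\boldsymbol\xi\|_q^q$.

*Proof of (i).* If $\|\boldsymbol\xi\|_q\le R$ then $N\le K$, so $c_{\boldsymbol\xi}=F_{\boldsymbol\xi}(1)$. The Gauss rule is exact to degree $2\ell+1>2|\xi_i|$. So the $i$th factor of $F_{\boldsymbol\xi}(1)$ equals $\int_{-1/2}^{1/2}\cos(2\pi\xi_ix)\,\mathrm dx$, which gives (i).

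*Proof of (ii).* Bernstein's inequality states that a polynomial of degree $N$ bounded by one on $[-1,1]$ is bounded by $e^{Ny}$ on the ellipse with semi-axes $\cosh y$ and $\sinh y$. Hence $|F_{\boldsymbol\xi}(z)|\le e^{N|z|}$ on $\mathbb C$. Cauchy's estimate on the circle of radius $K/N<1$ bounds each Taylor coefficient of order at most $K$ by $(eN/K)^K$. There are $K+1\le e^K$ of these coefficients, which gives (ii).

*Proof of (iii).* Replace $J(s)$ by $J_\eta(s)=J(s)+\eta\,\mathrm{diag}(0,1,\dots,\ell)$ in Eqn. 2, and call the result $F_{\boldsymbol\xi}(\eta,s)$. Near $(\eta,s)=(0,0)$ the matrix $\arcsin J_\eta(s)$ is smooth, real and symmetric. By Duhamel's formula and unitarity of the exponentials, every derivative of $F_{\boldsymbol\xi}$ of order at most $K+1$ is $O((1+\|\boldsymbol\xi\|_2)^{K+1})$ there. In particular $c_{\boldsymbol\xi}$ obeys this bound, and

$$|\mathcal T_K[F_{\boldsymbol\xi}(\eta,\cdot)]-c_{\boldsymbol\xi}|\le C\eta\,(1+\|\boldsymbol\xi\|_2)^{K+1},$$

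with $C$ independent of $\eta$ and $\boldsymbol\xi$.

Fix a small $\eta>0$. Lemma 1 applies to $J_\eta$. Take $f(\boldsymbol u)=e^{-2\pi i\boldsymbol\xi\cdot\boldsymbol x}$, where $\boldsymbol x=\pi^{-1}\arcsin\boldsymbol u$ coordinatewise. In Eqn. 1, replace $f\circ\boldsymbol u_{\boldsymbol j}$ by its Lagrange interpolant at $s=0,\tau,\dots,\rho_{\boldsymbol j}\tau$. This changes the value by $O(\tau(1+\|\boldsymbol\xi\|_2)^{K+1})$. The result is $\mathfrak F\nu(\boldsymbol\xi)$ for a real measure $\nu$ that does not depend on $\boldsymbol\xi$ and has at most $\sum_{\rho_{\boldsymbol j}\ge0}(\rho_{\boldsymbol j}+1)$ atoms. Taking $\eta$ and then $\tau$ small, and dividing $\nu$ by its mass (which tends to one), gives the required accuracy.

It remains to count the atoms. Let $E(t)=\#\{\boldsymbol j\in\mathbb N_0^d:\|\boldsymbol j\|_q\le t\}$. The cubes $\boldsymbol j+[0,1]^d$ lie in the positive orthant, so $E(t)\le2^{-d}v_q(t+d^{1/q})^d$. Therefore

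$$\sum_{\rho_{\boldsymbol j}\ge0}(\rho_{\boldsymbol j}+1)=E(R)+2\int_0^Rqt^{q-1}E(t)\,\mathrm dt\le2^{-d}v_q(R+d^{1/q})^d\Big(1+\frac{2qR^{q-1}(R+d^{1/q})}{d+1}\Big).$$

Here $(R+d^{1/q})^d\le R^de^{d/A}$, and the last bracket is at most $1+2qA^{q-1}(A+1)=C_q(A)$. □

For the lower bounds we use the squaring argument in the following form.

**Lemma 3** (Squaring). *Let $N=\#\{\boldsymbol\xi\in\mathbb Z^d:\|\boldsymbol\xi\|_q\le t/2\}$. For any $n$ points of $\mathbb T^d$ there is a trigonometric polynomial $F$, with frequencies in $\{\|\boldsymbol\xi\|_q\le t\}$, that vanishes at these points and satisfies $0\le F\le1$ and $\int F\ge1-n/N$.*

*Proof.* In the span of the $N$ exponentials, the functions vanishing at the points form a subspace of dimension at least $N-n$. Let $(u_l)$ be an orthonormal basis of this subspace and put $F=N^{-1}\sum_l|u_l|^2$. Completing $(u_l)$ to an orthonormal basis of the span would make the sum identically $N$, so $F\le1$. The other claims are immediate. □

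### 3.3 Theoretical Results

#### 3.3.1 Sobolev Spaces

Let $\mathcal X=[0,1]^d$ and let $\Pi$ have a continuous density $p$. For $\alpha\in\mathbb N$ with $\alpha>d/2$ and any $\kappa>0$, consider the Matérn kernel

$$k(\boldsymbol x,\boldsymbol y)=\int_{\mathbb R^d}(\kappa^2+\|\boldsymbol\xi\|_2^2)^{-\alpha}e^{2\pi i\boldsymbol\xi\cdot(\boldsymbol x-\boldsymbol y)}\,\mathrm d\boldsymbol\xi.$$

Its space $\mathcal H$ is the Sobolev space of order $\alpha$. Put

$$r=\frac{2d}{d+2\alpha},\qquad\|p\|_r=\Big(\int_{\mathcal X}p^r\Big)^{1/r},\qquad D(\varepsilon)=v_2\big(\|p\|_r/\varepsilon\big)^{d/\alpha}.$$

For uniform $\Pi$, this $D(\varepsilon)$ is asymptotic to the number of eigenvalues of $k$ above $\varepsilon^2$ (Widom, 1963).

**Theorem 1** (Optimal BQ in Sobolev spaces). *For every $A\in\mathbb N$ such that $\alpha\ge6A^3d$,*

$$\frac13\le\liminf_{\varepsilon\to0}\frac{n(\varepsilon)}{2^{-d}D(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{n(\varepsilon)}{2^{-d}D(\varepsilon)}\le(2A+1)^2e^{2d/A}.$$

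*In particular, the upper bound can be taken to be $e^2(2d+1)^2$ if $\alpha\ge6d^4$, and $e^{o(d)}$ if $d\to\infty$ with $\alpha/d\to\infty$.*

**Remark 1.** *Both bounds are independent of the target density and of the length-scale. For uniform $\Pi$, the regression bound cannot certify error $\varepsilon$ with asymptotically fewer than $D(\varepsilon)$ states. In the regime of the theorem it therefore overestimates the cost of integration by a factor $2^{d-o(d)}$.*

#### 3.3.2 Korobov Spaces

Let $\Pi$ be uniform on $\mathbb T^d$. For $0<h<1$ and $q\in\{1,2\}$, let

$$k(\boldsymbol x,\boldsymbol y)=\sum_{\boldsymbol\omega\in\mathbb Z^d}W_{\boldsymbol\omega}\,e^{2\pi i\boldsymbol\omega\cdot(\boldsymbol x-\boldsymbol y)},\qquad W_{\boldsymbol\omega}=h^{\|\boldsymbol\omega\|_q^q},$$

and put $D(\varepsilon)=\#\{\boldsymbol\omega:W_{\boldsymbol\omega}\ge\varepsilon^2\}$. The case $q=1$ is the space of Dick et al. (2011) used by Briol et al. (2015, Appendix D). The case $q=2$ is the periodised Gaussian kernel, with arbitrary length-scale.

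**Theorem 2** (Optimal BQ in Korobov spaces). *For every $d$ and $h$,*

$$1\le\liminf_{\varepsilon\to0}\frac{n(\varepsilon)}{2^{-d}D(\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{n(\varepsilon)}{2^{-d}D(\varepsilon)}\le\begin{cases}e(2d+3),&q=1,\\ e(2d+1)^2,&q=2.\end{cases}$$

**Remark 2.** *Here the number of states enters the rate itself. For $q=1$, write $V_n^{1/2}=h^{\gamma_n(d!\,n)^{1/d}}$. Theorem 2 says that every limit point of $\gamma_n$ lies between $\frac12(e(2d+3))^{-1/d}$ and $\frac12$. In high dimension the optimal error is thus essentially the square of the lattice bound, which has $\gamma=1/4$.*

#### 3.3.3 Polynomial Exactness

**Theorem 3** (Product measures). *Let $\Pi=\Pi_1\otimes\dots\otimes\Pi_d$, where each $\Pi_i$ is a probability measure on $\mathbb R$ with a density and finite moments. For every $m\in\mathbb N$ there is a rule that is exact for all polynomials of total degree at most $2m$ and has at most*

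$$\Big(1+\frac{4m^2}{d+1}\Big)\binom{m+d}{d}$$

*states. The states can be taken in any prescribed open box.*

**Remark 3.** *On these states, BQ with the kernel $(1+\boldsymbol x\cdot\boldsymbol y)^{2m}$ has zero posterior variance. The count is asymptotic to Stroud's lower bound whenever $m=o(\sqrt d)$. If $\Pi$ is centrally symmetric, averaging the rule with its reflection gives degree $2m+1$ with $(2+o(1))d^m/m!$ states for fixed $m$. This matches Möller's bound, and extends the asymptotic result of Hinrichs and Novak (2007) from degrees 5 and 7 to every odd degree.*

## 4 Implementation

### 4.1 Negative Weights

In one dimension, optimal BQ weights are positive for totally positive kernels (Karvonen et al., 2019). By contrast, in high dimension the efficiency in Theorems 1 and 2 requires negative weights. We record this using the standard linear programming argument.

Call a real even Schwartz function $g$ on $\mathbb R^d$ *admissible* if $g(\boldsymbol0)=1$, $\mathfrak Fg\ge0$, $\int g>0$ and $g(\boldsymbol\xi)\le0$ for $\|\boldsymbol\xi\|_2\ge1$. The Cohn and Elkies (2003) bound on sphere packing density is

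$$\Delta_d=\inf_g\ 2^{-d}v_2\Big/\!\int g.$$

It satisfies $\Delta_d\le2^{-(0.599+o(1))d}$ (Cohn and Zhao, 2014).

**Proposition 1.** *Let $\Pi$ be uniform. Then $\liminf_{\varepsilon\to0}n^+(\varepsilon)/(2^{-d}D(\varepsilon))$ is at least*

- *$1/(3\Delta_d)$ in the setting of Theorem 1;*
- *$1/\Delta_d$ in the setting of Theorem 2 with $q=2$;*
- *$v_2d^{-d/2}/(v_1\Delta_d)$ in the setting of Theorem 2 with $q=1$.*

*For large $d$, the first two quantities exceed $1.5^d$ and the third exceeds $1.15^d$.*

Thus no choice of QMC points, with equal or any other non-negative weights, comes within a subexponential factor of optimal BQ.

### 4.2 Numerical Stability

By Bayesian re-weighting, only the states of our rules are needed, since the BQ weights on them perform at least as well. However, these states form tight clusters, so the kernel matrices will be badly conditioned. The theorems describe what exact function values can reveal. We make no claim about noisy evaluations or fixed-precision arithmetic.

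## 5 Conclusion

For the priors considered here, optimal probabilistic integration costs $2^{-d}$ times as much as approximation, up to a factor polynomial or subexponential in $d$. The classical squaring argument therefore captures the whole exponential dependence on dimension, while the sphere-packing obstruction applies only to non-negative weights. Several questions remain open.

**Theory**

- Theorem 1 does not identify the exponential order of the constant when $\alpha/d$ stays bounded.
- The true size of the remaining polynomial factors is unknown.
- The degree bound in Lemma 2 uses convexity of $j\mapsto j^q$. It does not cover the hyperbolic crosses that govern dominating mixed smoothness.

**Methodology**

- It would be useful to know how much of the gain survives under a constraint on $\sum_i|w_i|$.

## References

D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo*, 17:87–97, 1980.

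F.-X. Briol, C. J. Oates, M. Girolami, M. A. Osborne, and D. Sejdinovic. Probabilistic integration. *arXiv:1512.00933v1*, 2015.

P. G. Ciarlet. *The Finite Element Method for Elliptic Problems*. North-Holland, 1978.

H. Cohn and N. Elkies. New upper bounds on sphere packings I. *Annals of Mathematics*, 157:689–714, 2003.

H. Cohn and Y. Zhao. Sphere packing bounds via spherical codes. *Duke Mathematical Journal*, 163:1965–2002, 2014.

J. Dick, G. Larcher, F. Pillichshammer, and H. Woźniakowski. Exponential convergence and tractability of multivariate integration for Korobov spaces. *Mathematics of Computation*, 80:905–930, 2011.

M. Dolbeault, D. Krieg, and M. Ullrich. A sharp upper bound for sampling numbers in $L_2$. *Applied and Computational Harmonic Analysis*, 63:113–134, 2023.

C. Flavi, J. Jelisiejew, and M. Michałek. Symmetric powers: structure, smoothability, and applications. *arXiv:2408.02754*, 2024.

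G. H. Golub and J. H. Welsch. Calculation of Gauss quadrature rules. *Mathematics of Computation*, 23:221–230, 1969.

A. Grundmann and H. M. Möller. Invariant integration formulas for the $n$-simplex by combinatorial methods. *SIAM Journal on Numerical Analysis*, 15:282–290, 1978.

A. Hinrichs and E. Novak. Cubature formulas for symmetric measures in higher dimensions with few points. *Mathematics of Computation*, 76:1357–1372, 2007.

X. Huang. Polynomial spaces are locally Paley–Wiener: spectral geometry and sampling redundancy. *arXiv:2611.25844*, 2026.

T. Karvonen, M. Kanagawa, and S. Särkkä. On the positivity and magnitudes of Bayesian quadrature weights. *Statistics and Computing*, 29:1317–1333, 2019.

B. Klartag. Lattice packing of spheres in high dimensions using a stochastically evolving ellipsoid. *arXiv:2504.05042*, 2025.

M. Mahsereci and T. Karvonen. Bayesian quadrature. *arXiv:2602.16218*, 2026.

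H. M. Möller. Lower bounds for the number of nodes in cubature formulae. In *Numerische Integration*, pages 221–230. Birkhäuser, 1979.

S. Neumayer, M. Schäfer, and T. Ullrich. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. *arXiv:2610.32699*, 2026.

E. Novak and K. Ritter. Simple cubature formulas with high polynomial exactness. *Constructive Approximation*, 15:499–522, 1999.

A. O'Hagan. Bayes–Hermite quadrature. *Journal of Statistical Planning and Inference*, 29:245–260, 1991.

S. L. Sobolev and V. L. Vaskevich. *The Theory of Cubature Formulas*. Kluwer, 1997.

A. H. Stroud. *Approximate Calculation of Multiple Integrals*. Prentice-Hall, 1971.

H. Widom. Asymptotic behavior of the eigenvalues of certain integral equations. *Transactions of the American Mathematical Society*, 109:278–295, 1963.

V. A. Yudin. Lower bounds for spherical designs. *Izvestiya: Mathematics*, 61:673–683, 1997.

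P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Transactions on Information Theory*, 28:139–149, 1982.

## A Proof of Theoretical Results

*Proof of Thm. 1.* Put $\beta=2\alpha/d$, so that $r=2/(1+\beta)$. A functional supported in $\mathcal X$ has the same norm on $\mathcal H$ as on the corresponding space over $\mathbb R^d$, so we work in the latter. Its norm is

$$\|f\|_{\mathcal H}^2=\sum_{j=0}^\alpha\binom\alpha j\kappa^{2(\alpha-j)}(2\pi)^{-2j}\|\nabla^jf\|_{L^2}^2,$$

where $\nabla^j$ is the full tensor of derivatives of order $j$. Divide $\mathcal X$, up to a null set, into open cubes $Q_l$ of side $a$, and fix a small $\eta>0$. States will be allocated among the cubes as in quantisation theory (Zador, 1982).

*Step 1: a periodic rule of small energy.* Apply Lemma 2 with $q=2$, so that $R=A\sqrt d$ and $K=2A^2d$. The hypothesis on $\alpha$ gives $2\alpha-4K\ge2d$ and $2\alpha-2K-2>d$.

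For $u\ge1$, the ball of radius $uR$ contains at most $v_2(uR+\sqrt d/2)^d\le(7Au)^d$ integer points. Hence

$$\sum_{\|\boldsymbol\xi\|_2>R}(R/\|\boldsymbol\xi\|_2)^{2d}\le\int_1^\infty2d\,u^{-2d-1}(7Au)^d\,\mathrm du=2(7A)^d\le e^{3A^2d}.$$

By (i) and (ii),

$$\sum_{\boldsymbol\xi\ne\boldsymbol0}c_{\boldsymbol\xi}^2\|\boldsymbol\xi\|_2^{-2\alpha}\le e^{4K}R^{-2\alpha}\sum_{\|\boldsymbol\xi\|_2>R}(R/\|\boldsymbol\xi\|_2)^{2\alpha-4K}\le e^{11A^2d}R^{-2\alpha}.$$

Since $2\alpha-2K-2>d$, property (iii) with $\delta$ small gives a measure $\nu$ of mass one, with at most $M$ atoms, such that

$$Z:=\sum_{\boldsymbol\xi\ne\boldsymbol0}|\mathfrak F\nu(\boldsymbol\xi)|^2\|\boldsymbol\xi\|_2^{-2\alpha}\le e^{12A^2d}R^{-2\alpha}.$$

Using $6A^2d^2/\alpha\le d/A$, we obtain

$$MZ^{1/\beta}\le(2A+1)^2e^{2d/A}\,2^{-d}v_2.\tag{3}$$

*Step 2: localisation.* For $L>0$ let $\nu_L=\sum_{\boldsymbol\xi}\mathfrak F\nu(\boldsymbol\xi)e^{2\pi iL\boldsymbol\xi\cdot\boldsymbol x}$. This is the periodic extension of $\nu$ to $\mathbb R^d$, rescaled to period $1/L$ and unit mean density. Let

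$$G=\sum_{\boldsymbol\xi\neq\boldsymbol0}(2\pi\|\boldsymbol\xi\|_2)^{-2\alpha}\,\mathfrak F\nu(\boldsymbol\xi)\,e^{2\pi i\boldsymbol\xi\cdot\boldsymbol x}.$$

Then $\nu_1-1=(-\Delta)^\alpha G$ and $\|\nabla^\alpha G\|^2_{L^2(\mathbb T^d)}=(2\pi)^{-2\alpha}Z$. For fixed $\phi\in C_c^\infty(Q_l)$ and any $f\in\mathcal H$,

$$\int\phi f\,\mathrm d\nu_L-\int\phi f\,\mathrm d\boldsymbol x=L^{-\alpha}\int(\nabla^\alpha G)(L\boldsymbol x)\cdot\nabla^\alpha(\phi f)(\boldsymbol x)\,\mathrm d\boldsymbol x.$$

Expand $\nabla^\alpha(\phi f)$ by the Leibniz rule. A term in which $\phi$ is differentiated contains at most $\alpha-1$ derivatives of $f$. One further integration by parts bounds its integral by $O(L^{-1})\|f\|_{\mathcal H}$. For the remaining term, periodicity gives $\|\phi\,(\nabla^\alpha G)(L\cdot)\|_{L^2}^2\to(2\pi)^{-2\alpha}Z\|\phi\|_{L^2}^2$. So, uniformly over $\|f\|_{\mathcal H}\le1$,

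$$\Big|\int\phi f\,\mathrm d\nu_L-\int\phi f\,\mathrm d\boldsymbol x\Big|\le L^{-\alpha}\Big(Z^{1/2}\|\phi\|_{L^2}\,(2\pi)^{-\alpha}\|\nabla^\alpha f\|_{L^2(Q_l)}+o(1)\Big).\tag{4}$$

*Step 3: upper bound.* Let $\bar p_l=\eta+\sup_{Q_l}p$ and $S=\sum_l\bar p_l^{\,r}a^d$. Given $\zeta>0$, choose $\phi_l\in C_c^\infty(Q_l)$ with $0\le\phi_l\le\bar p_l$ such that $\psi=p-\sum_l\phi_l$ has $\|\psi\|_{L^2(\mathcal X)}\le\zeta$. Define $L_l$ by

$$L_l^d=(1-2\eta)\,n\,\bar p_l^{\,r}/(MS).$$

The rule $\sum_l\phi_l\nu_{L_l}$ has at most $(1-2\eta+o(1))n$ states, all in $\mathcal X$. Apply Eqn. 4 and Cauchy–Schwarz in $l$. The worst-case error of this rule for the density $\sum_l\phi_l$ is at most

$$\Big(Z\sum_lL_l^{-2\alpha}\bar p_l^{\,2}a^d\Big)^{1/2}+o(n^{-\beta/2})=\Big(\frac{ZM^\beta S^{1+\beta}}{(1-2\eta)^\beta n^\beta}\Big)^{1/2}+o(n^{-\beta/2}),$$

where we used $2-r\beta=r$.

To handle $\psi$, let $If$ be the piecewise tensor-product interpolant of degree $\alpha-1$ on the finest uniform grid with at most $\eta n$ points. The Bramble–Hilbert estimate (Ciarlet, 1978) gives $\|f-If\|_{L^2(\mathcal X)}\le C(\eta n)^{-\alpha/d}\|f\|_{\mathcal H}$, with $C$ depending only on $d$ and the kernel. The rule $f\mapsto\int\psi\,If$ therefore has error at most $C\zeta(\eta n)^{-\beta/2}$ for the density $\psi$.

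Add the two rules. Let $n\to\infty$, then $\zeta\to0$, then $a,\eta\to0$. Since $S^{1+\beta}\to\|p\|_r^2$,

$$\limsup_{n\to\infty}n^\beta V_n\le(MZ^{1/\beta})^\beta\|p\|_r^2.$$

Together with Eqn. 3, this is the upper bound.

*Step 4: lower bound.* Take any $n$ states, of which $n_l$ lie in $Q_l$. Put $n_l'=n_l+\eta a^dn$, and define $R_l$ by $2^{-d}v_2(aR_l)^d=2n_l'$. Then $R_l\to\infty$ uniformly over designs.

Apply Lemma 3 on $Q_l$, rescaled to unit side, with $q=2$ and $t=aR_l$, so that $N=(2+o(1))n_l'$. This gives a function $F_l$ with values in $[0,1]$ that vanishes at the states in $Q_l$ and has mean at least $1/2-o(1)$ on $Q_l$. By Parseval's identity, $\|\nabla^jF_l\|_{L^2(Q_l)}\le(2\pi R_l)^ja^{d/2}$.

Fix $\chi_l\in C_c^\infty(Q_l)$ with values in $[0,1]$ and mean at least $1-\eta$, and let $f_l=\chi_lF_l$. These functions vanish at all states. They have disjoint supports, so they are orthogonal in $\mathcal H$. With $\underline p_l=\inf_{Q_l}p$,

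$$\Pi[f_l]\ge(\tfrac12-\eta-o(1))\,\underline p_la^d,\qquad\|f_l\|_{\mathcal H}^2\le(1+o(1))\,a^dR_l^{2\alpha}.$$

By Bessel's inequality, every rule on these states satisfies

$$\|\hat\Pi-\Pi\|^2_{\rm op}\ge\sum_l\frac{\Pi[f_l]^2}{\|f_l\|_{\mathcal H}^2}\ge(\tfrac12-\eta-o(1))^2\Big(\frac{2^{-d}v_2}{2}\Big)^\beta\sum_l\underline p_l^2\,a^d\Big(\frac{a^d}{n_l'}\Big)^\beta.$$

By Hölder's inequality, the last sum is at least $(\sum_l\underline p_l^{\,r}a^d)^{1+\beta}((1+\eta)n)^{-\beta}$. Letting $n\to\infty$ and then $a,\eta\to0$ gives

$$\liminf_{n\to\infty}n^\beta V_n\ge\tfrac14\,(2^{-d}v_2/2)^\beta\|p\|_r^2.$$

The lower limit in the theorem is thus at least $\frac12\,4^{-1/\beta}$. This exceeds $1/3$ because $\beta\ge12$.

The final assertions follow by taking $A=\min\{d,\lfloor(\alpha/6d)^{1/3}\rfloor\}$. □

*Proof of Thm. 2.* Define $t$ by $h^{t^q}=\varepsilon^2$, so that $D(\varepsilon)\sim v_qt^d$.

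For the upper bound, apply Lemma 2 with $A=d$ and let $L=\lceil t/R\rceil$. Rescale $\nu$ to period $1/L$ as in Step 2 above. The resulting rule on $\mathbb T^d$ has at most $ML^d$ states and squared error $\sum_{\boldsymbol\xi\ne\boldsymbol0}|\mathfrak F\nu(\boldsymbol\xi)|^2W_{L\boldsymbol\xi}$. Letting $\delta\to0$ in (iii), and using $LR\ge t$,

$$V_{\lfloor ML^d\rfloor}\le\sum_{\|\boldsymbol\xi\|_q>R}c_{\boldsymbol\xi}^2\,h^{L^q\|\boldsymbol\xi\|_q^q}\le\varepsilon^2\sum_{\|\boldsymbol\xi\|_q>R}c_{\boldsymbol\xi}^2\,h^{L^q(\|\boldsymbol\xi\|_q^q-R^q)}.$$

By (ii) and dominated convergence, the last sum tends to zero as $L\to\infty$. So for small $\varepsilon$ we have $n(\varepsilon)\le ML^d\sim e\,C_q(d)\,2^{-d}v_qt^d$.

For the lower bound, fix $\eta\in(0,1)$ and apply Lemma 3 with $(1-\eta)t$ in place of $t$. Suppose that $n<N$. Then $\Pi[F]\ge1/N$ and $\|F\|_{\mathcal H}\le\varepsilon^{-(1-\eta)^q}$, so $V_n^{1/2}\ge\varepsilon^{(1-\eta)^q}/N$. This exceeds $\varepsilon$ for small $\varepsilon$, because $N$ grows only like a power of $\log(1/\varepsilon)$. Hence $n(\varepsilon)\ge N\sim(1-\eta)^d2^{-d}v_qt^d$. Now let $\eta\to0$. □

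*Proof of Thm. 3.* Let $J_i$ be the Jacobi matrix of $\Pi_i$, truncated to indices $0,\dots,m$. Let $\Lambda_i$ be a diagonal matrix whose entries are distinct points of the $i$th side of the box. Put $J_i(s)=(1-s)\Lambda_i+sJ_i$.

The moment $\langle e_0,J_i(s)^le_0\rangle$ has degree at most $l$ in $s$. So if $f$ has total degree at most $2m$, then $\Pi_s[f]$ is a polynomial of degree at most $2m$ in $s$, and its value at $s=1$ is $\Pi[f]$. By Lemma 1 with $q=1$ and $K=2m$, the integral $\Pi[f]$ equals the right-hand side of Eqn. 1, with $\rho_{\boldsymbol j}=2(m-\|\boldsymbol j\|_1)$.

The term indexed by $\boldsymbol j$ is unchanged if $\boldsymbol u_{\boldsymbol j}$ is replaced by its Taylor polynomial $\tilde{\boldsymbol u}_{\boldsymbol j}$ of degree $\rho_{\boldsymbol j}$. Now $f\circ\tilde{\boldsymbol u}_{\boldsymbol j}$ is a polynomial of degree at most $2m\rho_{\boldsymbol j}$. Its derivatives at zero are therefore fixed linear combinations of its values at any $2m\rho_{\boldsymbol j}+1$ distinct points $s$. Taking these points near zero keeps the states in the box. The number of states is at most

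$$\sum_{\|\boldsymbol j\|_1\le m}\big(1+4m(m-\|\boldsymbol j\|_1)\big)=\binom{m+d}{d}+4m\binom{m+d}{d+1}=\Big(1+\frac{4m^2}{d+1}\Big)\binom{m+d}{d}.\qquad\square$$

*Proof of Prop. 1.* Let $g$ be admissible. Then $g\le1$, and $g\le0$ outside the unit ball. For $T>0$ let $\Gamma=\mathfrak F[g(\cdot/T)]$. This function is non-negative, has integral one, and satisfies $\Gamma(\boldsymbol0)=T^d\int g$.

Let $\hat\Pi$ have $n$ states and non-negative weights, and let $\Pi$ be uniform on the cube. Put $\sigma=\hat\Pi-\Pi$. Dropping the off-diagonal terms $w_iw_j\Gamma(\boldsymbol x_i-\boldsymbol x_j)\ge0$, we have as $T\to\infty$

$$\begin{aligned}\int_{\|\boldsymbol\xi\|_2\le T}|\mathfrak F\sigma|^2&\ge\iint\Gamma(\boldsymbol x-\boldsymbol y)\,\mathrm d\sigma(\boldsymbol x)\,\mathrm d\sigma(\boldsymbol y)\\&\ge\sum_i\big(\Gamma(\boldsymbol0)w_i^2-2w_i\big)+1-o(1)\ \ge\ 1-\frac{n}{\Gamma(\boldsymbol0)}-o(1).\end{aligned}\tag{5}$$

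By Poisson summation, the same final bound holds on $\mathbb T^d$, with a sum over integer frequencies on the left.

In the Sobolev case choose $T$ so that $\Gamma(\boldsymbol0)=2n$. Eqn. 5 gives $V_n^+\ge(\frac12-o(1))T^{-2\alpha}$. Hence $n^+(\varepsilon)\ge\frac13\varepsilon^{-d/\alpha}\int g$ for small $\varepsilon$.

In the Korobov case let $t$ be as in the proof of Thm. 2. Take $T=(1-\eta)t$ if $q=2$, and $T=(1-\eta)t/\sqrt d$ if $q=1$. Then $W_{\boldsymbol\omega}\ge\varepsilon^{2(1-\eta)^q}$ whenever $\|\boldsymbol\omega\|_2\le T$. For a rule with error at most $2\varepsilon$, the left side of Eqn. 5 therefore tends to zero. Hence $n^+(\varepsilon)\ge(1-o(1))T^d\int g$.

Optimising over $g$ and letting $\eta\to0$ gives the three bounds. The numerical statements follow from $2^{0.599}>1.514$ and $(v_2d^{-d/2}/v_1)^{1/d}\to\sqrt{\pi/(2e)}>0.76$. □
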